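\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{On the Gap Between Decentralized and Centralized\\ Coded Caching over General Broadcast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan, Tang and Chen proved that, on a shared link, the rate of decentralized coded caching is between $1$ and $1.5$ times the centralized rate. We ask which of these bounds is a property of the two cache placements, and which is a property of the link. We keep both placements of Maddah-Ali and Niesen, replace the link by any memoryless single-server network in which caches are used only for decoding, and give each placement its optimal delivery code. Files are large, and there are at least as many files as users. For every number of users and every cache size, we determine the smallest and the largest ratio of the two delivery times over all such networks. The upper bound $1.5$ always holds. The lower bound $1$ fails, and its sharp replacement is $(3-9e^{-2})/2\approx0.891$, so the decentralized placement can be strictly faster. The proof shows that, for both placements, sending the usual XORs as independent multicast messages is exactly optimal on every such network. We also compare with the best uncoded placement that knows the network but not which user will occupy which terminal. The decentralized and centralized placements are within factors $3/2$ and $4/3$ of it, and both factors are tight.
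\end{abstract}

\section{Introduction}\label{sec_intro}

In coded caching, users store parts of a library before their requests are known, and the server later uses this side information to serve several users with one transmission. Maddah-Ali and Niesen gave two ways to fill the caches. In the \emph{centralized} placement \cite{MN14}, the server arranges for all bits to be stored by the same number of users, up to rounding. In the \emph{decentralized} placement \cite{MN15}, each user samples bits on its own. Yan, Tang and Chen \cite{YTC} compared the two schemes on an error-free shared link. They showed that the ratio of the decentralized rate to the centralized rate lies in $[1,1.5]$ and tends to $1$ as the number of users grows.

Neither placement refers to the shared link, and the same caches can be served over a fading channel, a multi-antenna downlink or a network of relays. It is therefore natural to ask how far the ratio can move when the network is changed. Can some network make coordination worth more than a factor $1.5$? Can some network make it harmful? The difficulty is that, for most networks, neither delivery time is known.

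Several earlier works bear on these questions. On the shared link, with at least as many files as users, both delivery schemes are optimal for their placements \cite{WTP,YMA}. Piovano, Joudeh and Clerckx bounded the cost of decentralization, in terms of degrees of freedom, for two particular wireless models \cite{PJC1,PJC2}. The closest work on general networks is by Naderializadeh, Maddah-Ali and Avestimehr \cite{NMA}. They assume that delivery is separated into generating multicast messages and transporting them, and they state that the decentralized scheme is then within a factor $24$ of the best uncoded placement (see Remark \ref{rem_NMA}). Outside caching, Grokop and Tse \cite{GT} and Tian \cite{Tian} studied how multicast rates can be exchanged for one another on an unknown broadcast channel. We use their exchanges and the matching converses \cite{Tian,SLC}.

In this paper, we answer both questions for single-server networks in which caches are used only for decoding, with at least as many files as users. No structure is imposed on the delivery code. We find the exact extremes of the ratio for all such parameters, and show that they lie between $0.8909\ldots$ and $1.5$. Thus the upper bound of \cite{YTC} belongs to the placements, while the lower bound belongs to the link. The first step is to prove that separation, assumed in \cite{NMA}, loses nothing for either placement. The same method gives tight factors against all uncoded placements that must work for every assignment of users to terminals.

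Section \ref{sec_model} describes the model and the two placements. Section \ref{sec_results} states the results, and Section \ref{sec_proof} proves them. Section \ref{sec_conclusion} concludes. The binomial estimates are proved in the Appendix.

\section{Network Model and Coded Caching Schemes}\label{sec_model}

\subsection{Network Model}

A server holds $N$ independent uniform files $W_1,\dots,W_N$ of $F$ bits each. There are $K\ge2$ users, each with a cache of $MF$ bits. Throughout the paper,
\begin{align}
N\ge K,\qquad 0<M<N,\qquad q=\frac MN,\qquad t=Kq,\qquad s=\lceil t\rceil,\qquad \theta=s-t. \label{eq_param}
\end{align}
We write $[K]=\{1,\dots,K\}$ and $a^+=\max\{a,0\}$.

The server reaches $K$ terminals through a \emph{network}. Formally, a network is a sequence $(\mathcal N_n)_{n\ge1}$, where $\mathcal N_n$ is a set of broadcast channels $P(y_1,\dots,y_K\,|\,\xi)$ with finite alphabets. These are the channels that can be set up in $n$ time slots. We require that two of them can be run independently, one after the other:
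\begin{align}
P\in\mathcal N_n,\quad P'\in\mathcal N_{n'}\quad\Longrightarrow\quad P\otimes P'\in\mathcal N_{n+n'}.\label{eq_product}
\end{align}
This covers memoryless broadcast channels. It also covers memoryless networks with relays or output feedback, where $P$ is the end-to-end channel created by a choice of coding operations. A continuous output can be replaced by the finite table of decisions it produces for the possible cache contents. The model excludes caches at relays and users who transmit cached content.

For $x=(x_1,\dots,x_K)\ge0$, the \emph{traffic} $x$ consists of independent uniform messages $V_S$, one for each nonempty $S\subseteq[K]$. The message $V_S$ has $x_{|S|}F/\binom K{|S|}$ bits and must be decoded, without caches, at all terminals in $S$. So $x_g$ is the total volume addressed to groups of size $g$. Let $\tau(x)$ be the infimum of the $T$ for which this can be done in at most $TF$ slots, with error probability tending to $0$ as $F\to\infty$. We exclude degenerate networks by assuming $0<\tau(x)<\infty$ for $x\ne0$. Then $o(F)$ extra bits cost nothing, and we ignore rounding.

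Caching proceeds in two phases.
\begin{enumerate}
\item An \emph{uncoded placement} $\Pi$ stores, for each $F$, at most $MF$ bits of the library at each user. The positions may be random. They are independent of the files and are known to all parties at delivery.
\item A \emph{request} assigns the users bijectively to the terminals and names one file for each user. For each request, a delivery code consists of a channel in some $\mathcal N_n$, an arbitrary encoder of the library, and a decoder for each user. The decoder sees the user's cache and the output at the user's terminal.
\end{enumerate}
The \emph{delivery time} $T(\Pi)$ is the infimum of the $T$ for which every request can be served in at most $TF$ slots, with error probability tending to $0$. Let $T^*$ be the infimum of $T(\Pi)$ over all uncoded placements, which may depend on the network.

\subsection{Maddah-Ali and Niesen's Placements}

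Let $W_{n,\mathcal T}$ denote the bits of $W_n$ cached by exactly the users in $\mathcal T$. A \emph{profile} is a probability vector $p=(p_0,\dots,p_K)$. A placement is \emph{symmetric with profile $p$} if, with probability tending to $1$,
\[
|W_{n,\mathcal T}|=p_{|\mathcal T|}F\Big/\binom K{|\mathcal T|}+o(F)\qquad\text{for all } n,\mathcal T .
\]
When user $k$ wants $W_{d_k}$, the schemes of \cite{MN14,MN15} send $\bigoplus_{k\in S}W_{d_k,S\setminus\{k\}}$ to each group $S$. The volumes of these XORs form the vector $x(p)$, where
\begin{align}
x_g(p)=p_{g-1}\cdot\frac{K-g+1}{g},\qquad g\in[K].\label{eq_xp}
\end{align}

The centralized placement, with memory sharing, is symmetric with $p_{s-1}=\theta$ and $p_s=1-\theta$. In the decentralized placement, each user independently stores a uniformly random set of $qF$ bits of each file. It is symmetric, and its profile is the law of
\[
X\sim\mathrm{Bin}(K,q).
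\]
Denote the corresponding vectors \eqref{eq_xp} by $x^C$ and $x^D$. Then
\begin{align}
x^C_s=\theta\,\frac{K-s+1}{s},\qquad x^C_{s+1}=(1-\theta)\frac{K-s}{s+1},\qquad x^D_g=\frac{K-t}{t}\Pr(X=g),\label{eq_xCD}
\end{align}
and the other entries of $x^C$ are zero. Denote the two delivery times by $T_C$ and $T_D$. Both placements are invariant under relabeling of the users, so $T_C$ and $T_D$ do not change if each user has a fixed terminal.

On a shared link of one bit per slot, $T_C$ and $T_D$ equal the rates $R_C=\sum_gx_g^C$ and $R_D=\sum_gx_g^D$ \cite{WTP,YMA}. Our starting point is the following result.

\begin{theorem}[Yan, Tang and Chen \cite{YTC}]\label{thm_YTC}
On the shared link, $1\le R_D/R_C\le1.5$. The value $1.5$ is attained at $K=2$, $t=1$.
\end{theorem}

\section{Main Results}\label{sec_results}

All results below assume \eqref{eq_param}, in particular $N\ge K$, and concern networks as defined in Section \ref{sec_model}. The first one reduces delivery to multicasting.

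\begin{theorem}\label{thm_sep}
On every network, a symmetric placement with profile $p$ has delivery time exactly $\tau(x(p))$. In particular, $T_C=\tau(x^C)$ and $T_D=\tau(x^D)$. Moreover,
\begin{align}
T^*=\min\Big\{\tau(x(p)):\ p\text{ is a profile with }\textstyle\sum_j jp_j\le t\Big\}.\label{eq_Tstar}
\end{align}
\end{theorem}

For a function $w$ on the positive integers, we always put $w(0)=0$ and write $w\cdot x=\sum_g w(g)x_g$. Define
\begin{align}
\rho(w)=\frac{w\cdot x^D}{w\cdot x^C}
=\frac{\frac{K-t}{t}\,\E\,w(X)}{\theta\frac{K-s+1}{s}\,w(s)+(1-\theta)\frac{K-s}{s+1}\,w(s+1)} .\label{eq_rho}
\end{align}
For $g\ge1$, let $w_r^-(g)=\min\{g,r\}$ and $w_r^+(g)=\max\{g,r\}$, and set
\[
\underline\rho=\min\{\rho(w_s^-),\rho(w_{s+1}^-)\},\qquad
\overline\rho=\max\{\rho(w_s^+),\rho(w_{s+1}^+)\}.
\]
These two numbers depend only on $K$ and $q$. When $t$ is an integer, both extremes occur at $r=t+1$, and
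\begin{align}
\underline\rho=1-\frac1t\,\E(X-t-1)^+,\qquad
\overline\rho=1+\frac1t\sum_{i=1}^{t}(t+1-i)\Pr(X=i).\label{eq_integer}
\end{align}
The next theorem is our main result.

\begin{theorem}\label{thm_main}
On every network,
\begin{align}
\underline\rho\le\frac{T_D}{T_C}\le\overline\rho,\label{eq_range}
\end{align}
and for every $K$ and $q$, each bound is attained by a network of error-free links. Uniformly in the network and the parameters,
\begin{align}
\kappa\le\frac{T_D}{T_C}\le\frac32,\qquad\text{where}\quad \kappa=\frac{3-9e^{-2}}{2}=0.8909\ldots,\label{eq_const}
\end{align}
and neither constant can be improved. For fixed $q$ and $K\to\infty$,
\begin{align}
1-\underline\rho\ \sim\ \overline\rho-1\ \sim\ \sqrt{\frac{1-q}{2\pi qK}} .\label{eq_limit}
\end{align}
\end{theorem}

The upper bound persists against a stronger competitor.

\begin{theorem}\label{thm_opt}
On every network, the best uncoded placement, evaluated in the worst case over demands and assignments of users to terminals, satisfies
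\[
T_D\le\tfrac32\,T^*\qquad\text{and}\qquad T_C\le\tfrac43\,T^*.
\]
Neither constant can be improved.
\end{theorem}

Firstly, the centralized placement can lose, already with three users. Take $K=3$ and $t=1$, so that $x^C=(0,1,0)$ and $x^D=(\frac89,\frac49,\frac2{27})$. The ratio $T_D/T_C$ equals
\begin{itemize}
\item $26/27=\underline\rho$ with one common link of capacity $1$ and three private links of capacity $8$;
\item $38/27$ on the shared link;
\item $13/9=\overline\rho$ with one link of capacity $1/3$ for each pair of terminals.
\end{itemize}
In the first network, the few bits that happen to be cached twice let the common link serve three users at once. By Theorem \ref{thm_sep}, no joint cache and channel code can recover this advantage for the centralized placement.

Secondly, the example shows that the shared link is not the worst network for given $K$ and $q$. So the constant $3/2$ does not follow from Theorem \ref{thm_YTC}. The difference also appears in large systems. For fixed $q$, the ratio is $1+O(1/K)$ on the shared link. By \eqref{eq_limit}, it still tends to $1$ uniformly over networks, but only at rate $K^{-1/2}$.

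Finally, suppose the network is invariant under permutations of its terminals, as with identically distributed independent fading. Then the assignment of users is irrelevant, and Theorem \ref{thm_opt} holds against all uncoded placements with fixed terminals.

\begin{remark}\label{rem_NMA}
The benchmark of \cite{NMA} differs from $T^*$. It allows placements tailored to fixed terminals, but only separated delivery. Theorem \ref{thm_opt} therefore sharpens the factor $24$ on permutation-invariant networks, and is not directly comparable on others. We do not use the results of \cite{NMA}. The expression given there for the decentralized delay (equation (14) of the arXiv version) involves only cut-set constraints and can be too small. On the third network above it is at most $38/27$, whereas Lemma \ref{lem_net} gives $39/27$.
\end{remark}

\section{Proofs of the Main Results}\label{sec_proof}

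\subsection{Preliminaries}

The function $\tau$ is nondecreasing and positively homogeneous, and it is subadditive by \eqref{eq_product}. Hence it is convex and Lipschitz on the nonnegative orthant. A code for the traffic $x$ can also carry dependent or nonuniform messages of the same lengths. To see this, add independent uniform dithers known to all parties, and then fix their best value.

Call $w:[K]\to[0,\infty)$ a \emph{price} if $w(g)$ is nondecreasing and $w(g)/g$ is nonincreasing. Every price satisfies
\begin{align}
\frac{w(r)}r\,w_r^-(g)\le w(g)\le\frac{w(r)}r\,w_r^+(g),\qquad g,r\in[K].\label{eq_sandwich}
\end{align}
The next two lemmas restate, in dual form, the parts of \cite{Tian,SLC} that we need. We include short proofs.

\begin{lemma}\label{lem_price}
For every network and every $x\ge0$, there is a price $w$ such that $w\cdot x=\tau(x)$ and $w\cdot y\le\tau(y)$ for all $y\ge0$. We say that $w$ \emph{supports} $x$.
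\end{lemma}

\begin{proof}
Let $e_g$ be the $g$th unit vector. For $g<h$, $y\ge0$ and $\epsilon>0$,
\begin{align}
\tau(y+\epsilon e_g)\le\tau(y+\epsilon e_h),\qquad
\tau(y+\epsilon e_h)\le\tau\big(y+\tfrac hg\epsilon e_g\big).\label{eq_exchange}
\end{align}
For the first inequality, split the message for each $g$-set evenly among the $h$-sets containing it. For the second, encode the message for each $h$-set by an MDS code of length $\binom hg$ and dimension $\binom{h-1}{g-1}$, and send one symbol to each $g$-subset. Every member of the $h$-set receives enough symbols, and the volume grows by the factor $h/g$.

If all entries of $x$ are positive, let $w$ be a subgradient of $\tau$ at $x$. Homogeneity gives $w\cdot x=\tau(x)$ and $w\cdot y\le\tau(y)$. By monotonicity and \eqref{eq_exchange}, $\tau$ does not increase from $x$ in the directions $-e_g$, $e_g-e_h$ and $e_h-\frac hge_g$. Hence $0\le w(g)\le w(h)\le\frac hgw(g)$, so $w$ is a price. For general $x$, approximate by positive vectors and pass to a subsequence, using $0\le w(g)\le\tau(e_g)$.
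\end{proof}

\begin{lemma}\label{lem_net}
Let $r\in[K]$.
\begin{enumerate}
\item Suppose that each $r$-set of terminals shares an error-free link of capacity $1/\binom Kr$ from the server. Then $\tau(x)=(w_r^+\cdot x)/r$ for all $x$.
\item Given $y\ne0$, take one common link of capacity $a=\sum_{g>r}y_g$ and $K$ equal private links of total capacity $b=\sum_{g\le r}gy_g$. Then $\tau(y)=1$, and $\tau(x)\ge(w_r^-\cdot x)/(w_r^-\cdot y)$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For finite sets $\mathcal G_1,\dots,\mathcal G_K$ of random variables, let $\mathcal G^{(i)}$ consist of the variables lying in at least $i$ of the sets. Repeatedly replace two incomparable sets by their union and intersection. This ends with the chain $(\mathcal G^{(i)})_i$, so submodularity gives
\begin{align}
\sum_kH(\mathcal G_k)\ge\sum_iH(\mathcal G^{(i)}).\label{eq_uncross}
\end{align}
The same holds for conditional entropies. Now suppose that the traffic $x$ is delivered in $n$ slots.

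1) Let $\mathcal G_k$ consist of the link signals received at terminal $k$ and the messages decoded there. By Fano's inequality, $H(\mathcal G_k)\le nr/K+o(F)$. For $i\le r$, the set $\mathcal G^{(i)}$ contains all link signals, so its entropy is at least $F\sum_gx_g-o(F)$. For $i>r$, its entropy is $F\sum_{g\ge i}x_g$. Thus \eqref{eq_uncross} gives $nr\ge F\,w_r^+\cdot x-o(F)$. Conversely, \eqref{eq_exchange} converts $x$ into a volume $(w_r^+\cdot x)/r$ addressed to $r$-sets.

2) Let $Y_0$ be the common signal, and let $\mathcal G_k$ consist of the messages decoded at terminal $k$. By Fano's inequality and \eqref{eq_uncross},
\[
nb+o(F)\ge\sum_kH(\mathcal G_k|Y_0)\ge\sum_{i\le r}H(\mathcal G^{(i)}|Y_0)\ge F\,w_r^-\cdot x-nra .
\]
Since $ra+b=w_r^-\cdot y$, this proves the lower bound. To deliver $y$ in unit time, send messages for more than $r$ terminals on the common link, and repeat the others on the private links.
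\end{proof}

We also need three estimates on the binomial distribution. For fixed $K$, define
\[
\Delta_r(t)=\frac1t\,\E(X-r)^+,\qquad \psi_j=\sum_{i=1}^{j}(j+1-i)\Pr(X=i).
\]
Then
\begin{align}
\E\,w_r^-(X)=t\big(1-\Delta_r(t)\big),\qquad \E\,w_{j+1}^+(X)=t+\psi_j.\label{eq_moments}
\end{align}
With $B\sim\mathrm{Bin}(K-1,q)$, the identity $i\Pr(X=i)=t\Pr(B=i-1)$ gives
\begin{align}
\Delta_r(t)=\E\Big(1-\frac r{B+1}\Big)^+ .\label{eq_bias}
\end{align}
In particular, $\Delta_r(t)$ is nondecreasing in $t$. Finally, for $t\in[s-1,s]$ with $t<K$, put
\[
\beta(t)=\frac{(t-s+1)(K-s)}{K-t}.
\]

\begin{lemma}\label{lem_bin}
For every integer $1\le m\le K$,
\begin{align}
\Delta_{m+1}(m)\le1-\kappa.\label{eq_b1}
\end{align}
If $2\le s\le K-1$ and $s-1\le t\le s$, then
\begin{align}
\Delta_s(t)\le\Delta_s(s-1)+\frac89\cdot\frac{\beta(t)}{s+1}.\label{eq_b2}
\end{align}
If $K\ge3$ and $0\le j\le K-1$, then
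\begin{align}
\frac t{t+\psi_j}\ge1-\frac j{3t}.\label{eq_b3}
\end{align}
\end{lemma}

Lemma \ref{lem_bin} is proved in the Appendix.

\subsection{Proof of Theorem \ref{thm_sep}}

For a symmetric placement with profile $p$, multicasting the zero-padded XORs takes time $\tau(x(p))$. Each user then cancels the cached terms and recovers its file. Also, every profile of mean at most $t$ belongs to a symmetric placement that meets the memory constraint. This proves achievability.

For the converse, we treat a delivery code as a channel and build a multicast code on top of it. This device is familiar from source--channel separation \cite{TCDS}, and the averaging over requests is as in \cite{WTP,YMA}. For a memoryless broadcast channel with $K=2$ and $t=1$, the formula for $T_C$ also follows from \cite{Tuncel}.

Let $\Pi$ be any uncoded placement, and let $T>T(\Pi)$. The number of requests does not depend on $F$. So for each large $F$ we can fix a realization of $\Pi$ for which every request is served in at most $TF$ slots, with error probability at most $\epsilon_F\to0$. Let $p_j^F$ be the fraction of the library cached by exactly $j$ users. Along a subsequence, $p^F$ tends to a profile $p$, and the memory constraint gives $\sum_jjp_j\le t$. If $\Pi$ is symmetric, we choose typical realizations, so that $p$ is its profile. It remains to prove that $\tau(x(p))\le T$.

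\subsubsection*{Step 1: Grouping the subfiles}
Consider the requests in which the $K$ demanded files are distinct. They exist because $N\ge K$. Let $\nu$ be their number. Run the codes for these requests one after another, on independent copies of the library. By \eqref{eq_product}, this uses the network for at most $\nu TF$ slots.

For such a request $\alpha$, a set $S$ of terminals and $k\in S$, let $A^\alpha_{k,S}$ be the part of the file wanted at terminal $k$ that is cached by exactly the users at $S\setminus\{k\}$. These parts are disjoint. In each copy of the library, fix all remaining bits to values for which the error probability is still at most $\epsilon_F$. Put
\[
A_{k,S}=(A^\alpha_{k,S})_\alpha,\qquad U_S=(A_{k,S})_{k\in S}.
\]
The $U_S$ are independent and uniform. For uniformly random $\alpha$, the file wanted at $k$ and the set of users at $S\setminus\{k\}$ are independent and uniform. Hence the length of $A_{k,S}$ is
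\[
\ell_S=\nu Fp^F_{|S|-1}\Big/\binom K{|S|-1},
\]
which is the same for all $k\in S$.

\subsubsection*{Step 2: The multiple-access constraints}
We now have a channel from $(U_S)_S$ to the combined outputs $(Y_1,\dots,Y_K)$. Let $\mathcal S_k$ be the family of sets containing $k$. The caches used at terminal $k$ are functions of
\[
Z_k=(A_{i,S}:\ S\in\mathcal S_k,\ i\in S\setminus\{k\}).
\]
The key point is that $Z_k$ involves only inputs $U_S$ with $k\in S$. Applying Fano's inequality to each of the $\nu$ codes gives
\[
H\big((A_{k,S})_{S\in\mathcal S_k}\,\big|\,Y_k,Z_k\big)\le\delta:=\nu(1+\epsilon_FF).
\]
So, by the chain rule, every $\mathcal A\subseteq\mathcal S_k$ satisfies
\[
I(U_{\mathcal A};Y_k\,|\,U_{\mathcal S_k\setminus\mathcal A})
\ge I\big((A_{k,S})_{S\in\mathcal A};Y_k\,\big|\,U_{\mathcal S_k\setminus\mathcal A},Z_k\big)
\ge\sum_{S\in\mathcal A}\ell_S-\delta .
\]
Set $R_S=(\ell_S-\delta)^+$. Then
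\begin{align}
\sum_{S\in\mathcal A}R_S\le I(U_{\mathcal A};Y_k\,|\,U_{\mathcal S_k\setminus\mathcal A})\qquad\text{for all }k\text{ and all }\mathcal A\subseteq\mathcal S_k.\label{eq_mac}
\end{align}
Indeed, the left side is either zero or at most $\sum_{S\in\mathcal A}\ell_S-\delta$.

\subsubsection*{Step 3: The outer code}
Use this channel many times. For each $S$, draw an independent codebook with i.i.d.\ uniform symbols $U_S$ and rate slightly below $R_S$, or a single codeword if $R_S=0$. Terminal $k$ decodes the messages with $S\in\mathcal S_k$. In the random ensemble, the other codewords are i.i.d.\ noise, so the terminal sees a memoryless multiple-access channel. By \eqref{eq_mac} and the random coding theorem for that channel \cite[Ch.~4]{EK}, its ensemble error probability tends to $0$. A union bound gives one choice of codebooks that works for all $K$ terminals. No cache is used by these decoders.

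Therefore $\tau(x^F)\le T$, where $x_g^F=\binom KgR_S/(\nu F)$ for $|S|=g$. Along our subsequence, $x^F\to x(p)$. The continuity of $\tau$ completes the proof.\hfill$\square$

\subsection{Proof of the Exact Range in Theorem \ref{thm_main}}

By Theorem \ref{thm_sep} and Lemma \ref{lem_price}, a price $w$ supporting $x^D$ gives $T_D/T_C\le\rho(w)$, and a price $w$ supporting $x^C$ gives $T_D/T_C\ge\rho(w)$. To prove \eqref{eq_range}, it thus suffices to show that $\underline\rho\le\rho(w)\le\overline\rho$ for every nonzero price $w$.

\subsubsection*{Case $s=K$}
The denominator in \eqref{eq_rho} involves only $w(K)$, so the claim follows from \eqref{eq_sandwich} with $r=K$. Note that $\rho(w_{K+1}^\pm)=\rho(w_K^\pm)$.

\subsubsection*{Case $s<K$}
The quotient $w(s+1)/w(s)$ lies in $[1,(s+1)/s]$. The two endpoints are the quotients of $w_{s+1}^+$ and $w_s^+$. Hence some nonnegative combination $u$ of these two prices agrees with $w$ at $s$ and $s+1$. The function $u$ is constant for $1\le g\le s$ and proportional to $g$ for $g\ge s+1$. Since $w$ is a price, $w\le u$ on $[K]$. Thus $\rho(w)\le\rho(u)\le\overline\rho$.

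Likewise, some nonnegative combination $v$ of $w_s^-$ and $w_{s+1}^-$ agrees with $w$ at $s$ and $s+1$. It is proportional to $g$ for $g\le s$ and constant for $g\ge s+1$. So $w\ge v$, and $\rho(w)\ge\rho(v)\ge\underline\rho$.

\smallskip
On the first network of Lemma \ref{lem_net}, $T_D/T_C=\rho(w_r^+)$. On the second, with $y=x^D$, we have $T_D/T_C\le\rho(w_r^-)$. Choosing the extremal $r$ shows that both bounds in \eqref{eq_range} are attained.

\subsection{Proof of the Lower Bound in Theorem \ref{thm_main}}

We show that $\underline\rho\ge\kappa$. For $w=w_{s+1}^-$, the denominator in \eqref{eq_rho} is $K-t$. By \eqref{eq_moments}, \eqref{eq_bias} and \eqref{eq_b1},
\[
\rho(w_{s+1}^-)=1-\Delta_{s+1}(t)\ge1-\Delta_{s+1}(s)\ge\kappa .
\]
For $w=w_s^-$, we get
\[
\rho(w_s^-)=\frac{1-\Delta_s(t)}{1-\beta(t)/(s+1)} .
\]
\begin{itemize}
\item If $s=K$, then $\Delta_s(t)=\beta(t)=0$, so $\rho(w_s^-)=1$.
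\item If $s=1$, then $\Delta_1(t)\le\frac1t\E\binom X2=\frac{(K-1)t}{2K}\le\frac{\beta(t)}2$, so $\rho(w_s^-)\ge1$.
\item If $2\le s\le K-1$, then \eqref{eq_b1}, \eqref{eq_b2} and $8/9<\kappa$ give
\[
1-\Delta_s(t)\ge\kappa-\frac89\cdot\frac{\beta(t)}{s+1}\ge\kappa\Big(1-\frac{\beta(t)}{s+1}\Big).
\]
\end{itemize}
For sharpness, take $t=2$ and let $K\to\infty$. Then $X$ tends in law to a Poisson variable of mean $2$, so
\[
\E(X-3)^+=\E(3-X)^+-1\longrightarrow9e^{-2}-1 .
\]
By \eqref{eq_integer}, $\underline\rho\to\kappa$.

\subsection{Proof of the Upper Bounds in Theorems \ref{thm_main} and \ref{thm_opt}}

Let $p$ attain \eqref{eq_Tstar}, and let $J$ have law $p$, so that $\E J\le t$. For a price $w$, define
\[
c(j)=(K-j)\frac{w(j+1)}{j+1}\quad(0\le j<K),\qquad c(K)=0 .
\]
If $w$ comes from Lemma \ref{lem_price}, then
\begin{align}
T^*\ge w\cdot x(p)=\E\,c(J).\label{eq_cost}
\end{align}

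\subsubsection*{The decentralized placement}
Let $w$ support $x^D$.
\begin{itemize}
\item Suppose $K\ge3$. By \eqref{eq_sandwich} and \eqref{eq_moments}, for every $0\le j<K$,
\[
T_D=\frac{K-t}t\,\E\,w(X)\le(K-t)\,\frac{w(j+1)}{j+1}\cdot\frac{t+\psi_j}t .
\]
Together with \eqref{eq_b3}, this gives
\[
c(j)\ge\frac{T_D}{K-t}\,(K-j)\Big(1-\frac j{3t}\Big),\qquad0\le j\le K .
\]
The right side is a convex quadratic in $j$. It decreases on $[0,t]$ and equals $\frac23T_D$ at $t$. Jensen's inequality and \eqref{eq_cost} give $T^*\ge\frac23T_D$.

\item Suppose $K=2$. Every price is a nonnegative combination of $(1,2)$ and $(1,1)$, so it suffices to check $w\cdot x^D\le\frac32\,w\cdot x(p)$ for these two. Here $x^D=(2(1-q)^2,\,q(1-q))$ and $x(p)=(2p_0,\,p_1/2)$. From $\E J\le2q$ we get $2p_0+p_1\ge2(1-q)$ and $p_0\ge1-2q$. For $w=(1,2)$,
\[
w\cdot x^D=2(1-q)\le w\cdot x(p).
\]
For $w=(1,1)$,
\[
w\cdot x^D=(1-q)(2-q),\qquad w\cdot x(p)\ge\max\{1-q,\,2-3q\}.
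\]
If $q\ge\frac12$, the claim follows from $2-q\le\frac32$. If $q\le\frac12$, it follows from $(1-q)(2-q)=2-3q+q^2$ and $q^2\le\frac14\le\frac12(2-3q)$.
\end{itemize}
Thus $T_D\le\frac32T^*\le\frac32T_C$. By Theorem \ref{thm_YTC}, equality holds throughout on the shared link with $K=2$ and $t=1$.

\subsubsection*{The centralized placement}
Let $w$ support $x^C$, so that $T_C=\theta c(s-1)+(1-\theta)c(s)$. Let $\breve c$ be the lower convex envelope of the points $(j,c(j))$. It is nonincreasing and affine between consecutive integers, and \eqref{eq_cost} gives $T^*\ge\breve c(t)$. So it suffices to show that $\breve c(m)\ge\frac34c(m)$ at every integer $m$. This is trivial for $m=0$ and $m=K$.

Let $0<m<K$. By \eqref{eq_sandwich} and the inequality $4m(j-m)\le j^2$, for $0\le j\le K$,
\[
c(j)\ge\frac{w(m+1)}{m+1}(K-j)\Big(1-\frac{(j-m)^+}{j+1}\Big)
\ge\frac{w(m+1)}{m+1}\Big(K-j-\frac{(K-m)j}{4m}\Big).
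\]
The last expression is affine in $j$ and equals $\frac34c(m)$ at $j=m$. Hence $T_C\le\frac43T^*$.

For sharpness, let $t$ be an integer with $2t<K$, and consider the profile $p'_0=p'_{2t}=\frac12$. On the second network of Lemma \ref{lem_net}, with $r=t+1$ and $y=x(p')$,
\[
\frac{T_C}{T^*}\ge\frac{K-t}{\frac K2+\frac{(K-2t)(t+1)}{2(2t+1)}} .
\]
The right side tends to $4/3$ when we let $K\to\infty$ and then $t\to\infty$.

\subsection{Proof of the Limit in Theorem \ref{thm_main}}

Fix $q$, and let $r\in\{s,s+1\}$, so that $r=t+O(1)$. For $w=w_r^\pm$, the denominator in \eqref{eq_rho} is $(K-t)(1+O(1/K))$. Moreover,
\[
\E\,w_r^-(X)=t-\E(X-r)^+,\qquad \E\,w_r^+(X)=t+\E(r-X)^+-r(1-q)^K .
\]
The variable $(X-t)/\sqrt{t(1-q)}$ has variance $1$ and is asymptotically normal. Hence both $\E(X-r)^+$ and $\E(r-X)^+$ are asymptotic to $\sqrt{t(1-q)/(2\pi)}$. Dividing by $t=Kq$ gives \eqref{eq_limit}.\hfill$\square$

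\section{Conclusions}\label{sec_conclusion}

For $N\ge K$, we determined the extreme values of the ratio between the decentralized and centralized delivery times, over all memoryless single-server networks in which caches are used only for decoding. The decentralized placement never needs more than $1.5$ times as long. On suitable networks it is faster, by up to about $10.9\%$. These bounds hold for optimal joint codes, because multicasting the usual XORs is optimal for both placements.

Our proofs leave three cases untreated. When $N<K$, the subfiles in Step 1 are no longer disjoint. Our bounds on $\tau(x^D)/\tau(x^C)$ still hold there, but these times need not be optimal. We also do not cover coded placements, or uncoded placements tailored to fixed terminals of an asymmetric network.

\appendix[Proof of Lemma \ref{lem_bin}]

Write $\pi_i=\Pr(X=i)$.

\subsubsection*{Proof of \eqref{eq_b1}}
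Let $\Lambda$ be Poisson with mean $m$. A Bernoulli variable is dominated in the convex order by the Poisson variable of the same mean, and this order is preserved by independent sums. Hence
\[
\Delta_{m+1}(m)\le d_m:=\frac1m\,\E(\Lambda-m-1)^+
=\frac1m\Big(e^{-m}\sum_{i=0}^m(m+1-i)\frac{m^i}{i!}-1\Big).
\]
We have $d_2=(9e^{-2}-1)/2=1-\kappa=0.10900\ldots$, and to four decimals
\[
\begin{array}{c|cccccccc}
m&1&2&3&4&5&6&7&8\\\hline
d_m&0.1036&0.1090&0.1065&0.1026&0.0987&0.0950&0.0917&0.0887
\end{array}
\]
For $m\ge9$, the identity $i\Pr(\Lambda=i)=m\Pr(\Lambda=i-1)$ and Stirling's bound give
\[
d_m=\E\frac{(\Lambda-m)^+}{\Lambda+1}\le\frac{\E(\Lambda-m)^+}{m+2}
=\frac{m\Pr(\Lambda=m)}{m+2}\le\frac{\sqrt{m/(2\pi)}}{m+2}.
\]
The last expression decreases for $m\ge2$ and is below $0.1089$ at $m=9$. So $d_m\le d_2$ for all $m$.

\subsubsection*{Proof of \eqref{eq_b2}}
Let $f(j)=(1-s/(j+1))^+$. Its increment $f(j+1)-f(j)$ equals $s/((j+1)(j+2))$ for $j\ge s-1$, and is zero otherwise. With $B'\sim\mathrm{Bin}(K-2,q)$, differentiating \eqref{eq_bias} gives
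\[
\Delta_s'(t)=\frac{K-1}K\,\E\big[f(B'+1)-f(B')\big]
=\frac s{(K-t)^2}\sum_{j=s-1}^K\frac{(K-j)(K-j-1)}{(j+1)(j+2)}\,\pi_j .
\]
Also $\beta(s-1)=0$ and $\beta'(t)=(K-s)(K-s+1)/(K-t)^2$. Therefore $\Delta_s'(t)=\gamma\,\beta'(t)/(s+1)$, where
\[
\gamma=\sum_{j=s-1}^K\lambda_j\pi_j,\qquad
\lambda_j=\frac{(K-j)(K-j-1)}{(K-s+1)(K-s)}\cdot\frac{s(s+1)}{(j+1)(j+2)} .
\]
It suffices to show that $\gamma\le8/9$ for all $t\in[s-1,s]$.

The $\lambda_j$ are nonincreasing, and $\lambda_{s-1}=1$. With $h=1/s+1/(K-s)$,
\[
\lambda_s=\frac{K-s-1}{K-s+1}\cdot\frac s{s+2}\le\frac{K-s}{K-s+2}\cdot\frac s{s+2}\le\frac1{1+2h}.
\]
We use the standard consequence of Stirling's formula \cite[Problem 5.8]{Gallager}
\begin{align}
\pi_j\le\sqrt{\frac1{2\pi}\Big(\frac1j+\frac1{K-j}\Big)},\qquad 1\le j\le K-1.\label{eq_pmf}
\end{align}
\begin{itemize}
\item Suppose $h\ge1/7$. Then $\lambda_s\le7/9$. Since $s-1\ge1$ and $K-s+1\ge2$, \eqref{eq_pmf} gives $\pi_{s-1}\le\sqrt{3/(4\pi)}<1/2$. Hence
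\[
\gamma\le\pi_{s-1}+\tfrac79(1-\pi_{s-1})\le\tfrac89 .
\]
\item Suppose $h<1/7$. Then $s\ge8$, and \eqref{eq_pmf} bounds both $\pi_{s-1}$ and $\pi_s$ by $\sqrt{4/(49\pi)}<1/6$. A binomial variable with integer mean has that mean as a median \cite{KB}. Since $t\le s$, it follows that $\Pr(X\ge s+1)\le1/2$. Hence $\gamma\le5/6<8/9$.
\end{itemize}

\subsubsection*{Proof of \eqref{eq_b3}}
The inequality is equivalent to
\begin{align}
(3t-j)\,\psi_j\le jt.\label{eq_goal}
\end{align}
This is trivial if $j=0$ or $j\ge3t$, so assume $1\le j<3t$. For $j=2,3$ we use the identity
\begin{align}
\frac{\pi_i}t=\frac{\pi_i}K+\frac{K-i+1}{iK}\,\pi_{i-1}.\label{eq_rec}
\end{align}
\begin{itemize}
\item If $j=1$, then \eqref{eq_goal} reads $(3t-1)(1-t/K)^{K-1}\le1$. The left side is largest when $3t-1=3-1/K$. Since $K\ge3$, its value there is
\[
3\Big(1-\frac1{3K}\Big)^K\Big(1-\frac1K\Big)^{K-1}\le3e^{-1/3}\cdot\frac49<1 .
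\]

\item If $j=2$, we need $3\psi_2-2\psi_2/t\le2$, where $\psi_2=2\pi_1+\pi_2$. By \eqref{eq_rec} and $\pi_0+\dots+\pi_3\le1$, it suffices to prove
\[
3\Big(1-\frac1K\Big)\pi_1+\Big(1-\frac2K\Big)\pi_2\le6\pi_0+2\pi_3 .
\]
Put $y=(K-1)q/(1-q)$ and $a=(K-2)/(K-1)\in[\frac12,1]$. After division by $\pi_0$, this becomes
\[
6-3y-\frac a2y^2+\frac{a(2-a)}3y^3\ge0 .
\]
The left side is concave in $a$. With $z=y-2$, its values at $a=1$ and $a=\frac12$ are
\[
\frac{(2y+5)z^2-6z+4}6\qquad\text{and}\qquad\frac{(y+3)z^2-4z+4}4 .
\]
Both are positive, because $y>0$, $5z^2-6z+4>0$ and $3z^2-4z+4>0$.

\item If $j=3$, then $K\ge4$. We need $\psi_3-\psi_3/t\le1$, where $\psi_3=3\pi_1+2\pi_2+\pi_3$. By \eqref{eq_rec} and $\pi_0+\dots+\pi_4\le1$, it suffices to prove
\[
\Big(1-\frac2K\Big)\Big(\pi_1+\frac23\pi_2\Big)-\pi_4\le4\pi_0 .
\]
Put $y=(K-2)q/(1-q)$ and $a=(K-1)/(K-2)\in[1,\frac32]$. Since $K(K-3)\ge(K-2)^2$, we have $\pi_4/\pi_0\ge ay^4/24$. Using $y\le\frac32+\frac{y^2}6$, the left side divided by $\pi_0$ is at most
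\[
y+a\Big(\frac{y^2}3-\frac{y^4}{24}\Big)\le\frac32+a\Big(\frac{y^2}2-\frac{y^4}{24}\Big)\le\frac32+\frac32\cdot\frac32<4 .
\]

\item If $j\ge4$, put $z=j+1-t$ and $u=3t-j>0$. Since $\mathrm{Var}\,X\le t$,
\[
\psi_j\le\E(j+1-X)^+=\frac{z+\E|j+1-X|}2\le\frac{z+\sqrt{z^2+t}}2 .
\]
The right side is the positive root of $y(y-z)=t/4$. So \eqref{eq_goal} holds provided that $y_0=jt/u$ satisfies $y_0(y_0-z)\ge t/4$. Substituting $t=(u+j)/3$, this condition becomes
\[
(4j-3)u^2-4j(j+3)u+4j^3\ge0 .
\]
The discriminant in $u$ is $-48j^2(j^2-3j-3)$, which is negative for $j\ge4$.\hfill$\square$
\end{itemize}

\begin{thebibliography}{99}

\bibitem{MN14} M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{MN15} M.~A. Maddah-Ali and U.~Niesen, ``Decentralized coded caching attains order-optimal memory-rate tradeoff,'' \emph{IEEE/ACM Trans. Netw.}, vol.~23, no.~4, pp.~1029--1040, 2015.

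\bibitem{YTC} Q.~Yan, X.~Tang, and Q.~Chen, ``On the gap between decentralized and centralized coded caching schemes,'' arXiv:1605.04626.

\bibitem{WTP} K.~Wan, D.~Tuninetti, and P.~Piantanida, ``On the optimality of uncoded cache placement,'' arXiv:1511.02256.

\bibitem{YMA} Q.~Yu, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``The exact rate-memory tradeoff for caching with uncoded prefetching,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp.~1281--1296, 2018.

\bibitem{PJC1} E.~Piovano, H.~Joudeh, and B.~Clerckx, ``Generalized degrees of freedom of the symmetric cache-aided MISO broadcast channel with partial CSIT,'' arXiv:1712.05244.

\bibitem{PJC2} E.~Piovano, H.~Joudeh, and B.~Clerckx, ``Centralized and decentralized cache-aided interference management in heterogeneous parallel channels,'' arXiv:1812.01469.

\bibitem{NMA} N.~Naderializadeh, M.~A. Maddah-Ali, and A.~S. Avestimehr, ``On the optimality of separation between caching and delivery in general cache networks,'' arXiv:1701.05881.

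\bibitem{GT} L.~Grokop and D.~N.~C. Tse, ``Fundamental constraints on multicast capacity regions,'' arXiv:0809.2835.

\bibitem{Tian} C.~Tian, ``Latent capacity region: A case study on symmetric broadcast with common messages,'' arXiv:1103.4784.

\bibitem{SLC} A.~Salimi, T.~Liu, and S.~Cui, ``Generalized cut-set bounds for broadcast networks,'' arXiv:1301.5334.

\bibitem{TCDS} C.~Tian, J.~Chen, S.~N. Diggavi, and S.~Shamai, ``Optimality and approximate optimality of source-channel separation in networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~2, 2014.

\bibitem{Tuncel} E.~Tuncel, ``Slepian--Wolf coding over broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.

\bibitem{EK} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

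\bibitem{KB} R.~Kaas and J.~M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statistica Neerlandica}, vol.~34, no.~1, pp.~13--18, 1980.

\end{thebibliography}

\end{document}
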